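\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the Correlation Number of Arbitrarily Randomized Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlation number of a random point set measures how far it is from being negatively orthant dependent. For Latin hypercube samples in dimension $d$ it is at most $e^d$, which suffices for pre-asymptotic discrepancy bounds. Doerr and Gnewuch proved the lower bound $64/27$ for all abstract scrambled $(0,2,3)$-nets in base $2$, with differences of anchored boxes as test sets. We show that in high dimension the net property forces much larger values, already for anchored boxes. Every random $(0,m,d)$-net with uniformly distributed points, with $m\ge\sqrt d$ and with the smallest prime $b\ge d$ as base, has correlation number at least $\exp(e^{(2-o(1))\sqrt d})$. For fixed $m\ge2$, prime powers $b\to\infty$, and $d/b\to\theta\in(0,1]$, we determine the smallest correlation number of an abstract scrambled $(0,m,d)$-net with $N=b^m$ points up to a factor $e^{o(N)}$. For $(0,2,b+1)$-nets and anchored boxes it is $(e/(e-1)+o(1))^N$.
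\end{abstract}

\section{Introduction}

A randomized quasi-Monte Carlo point set is usually asked to do two things.
\begin{itemize}
\item Each realization should be well distributed, for instance by being a $(t,m,d)$-net.
\item Each single point should be uniformly distributed, so that the resulting estimators are unbiased.
\end{itemize}
One would also like to keep the large deviation bounds known from independent sampling. Negative dependence is a way to obtain them. In this paper we ask how much of it is compatible with the two requirements above.

We write $\lambda$ for the Lebesgue measure, $\CC_0^d$ for the set of anchored boxes $[0,a)$, $a\in[0,1]^d$, and $\DD_0^d$ for the set of differences of two anchored boxes. The following quantity is due to Doerr and Gnewuch \cite{DG21}.

\begin{definition}
Let $\Y=(Y_n)_{n=1}^N$ consist of uniformly distributed points in $[0,1)^d$, and let $\mathcal S\in\{\CC_0^d,\DD_0^d\}$. The \emph{$\mathcal S$-correlation number} $\gamma_{\mathcal S}(\Y)$ is the least $\gamma\in[1,\infty]$ such that for all $S\in\mathcal S$ and $J\subseteq[1..N]$,
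\[
\PP(\forall n\in J:Y_n\in S)\le\gamma\,\lambda(S)^{|J|}
\quad\text{and}\quad
\PP(\forall n\in J:Y_n\notin S)\le\gamma\,(1-\lambda(S))^{|J|}.
\]
We abbreviate the two numbers by $\gamma_\CC(\Y)\le\gamma_\DD(\Y)$.
\end{definition}

Applications tolerate correlation numbers that are exponential in $d$. If $\gamma_\DD\le e^{O(d)}$, then the star discrepancy is $O(\sqrt{d/N})$ with high probability \cite{GH21}. If only $\gamma_\CC\le e^{O(d)}$, the same holds up to a logarithmic factor \cite[Theorem~3.1]{WGH19}. Latin hypercube samples satisfy $\gamma_\CC=1$ and $\gamma_\DD\le e^d$ \cite{GH21}, and with $N=d$ points they have $\gamma_\DD=\Omega(\sqrt d)$ \cite[Proposition~2.3]{DG21}.

For nets with $t=0$ there was reason to hope for similar upper bounds. Lemieux \cite{Lem18} (for $d=2$) and Wiart, Lemieux, and Dong \cite{WLD21} showed that Owen's scrambling makes them \emph{pairwise} negatively dependent on anchored boxes. Digit scrambling with fixed labels has a correlation number exponential in $N$, but the argument for this breaks down once the points are labeled at random \cite[Remark~3.8]{DG21}. We know of only two earlier lower bounds that survive random labeling, and both concern $\gamma_\DD$. One is the above bound for Latin hypercube samples, which are $(0,1,d)$-nets. The other is $\gamma_\DD\ge64/27$ for every abstract scrambled $(0,2,3)$-net in base $2$ \cite[Proposition~3.9]{DG21}. The latter is remarkable in that it does not depend on how the net is scrambled.

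How large can a lower bound of this kind be, and is there always some randomization with correlation number $e^{O(d)}$? We obtain the following answers.
\begin{itemize}
\item Let $b\to\infty$, $(t+1)\ln b=o(d/\sqrt b)$, and $m-t\ge d/\sqrt b$. Then every random $(t,m,d)$-net in base $b$ with uniformly distributed points satisfies
\[
\gamma_\CC\ge\exp\big(e^{(2-o(1))d/\sqrt b}\big),
\]
see Theorem~\ref{thm:lower}. For the parameters of Faure's nets with $m\ge\sqrt d$ this is $\exp(e^{(2-o(1))\sqrt d})$.
\item Let $t=0$, let $m\ge2$ be fixed, and let $b\to\infty$ and $d/b\to\theta\in(0,1]$ along parameters for which nets exist. Then the smallest possible values of $\gamma_\CC$ and $\gamma_\DD$ are exponential in $N=b^m$, and Theorem~\ref{thm:exact} gives both exponential rates exactly.
\end{itemize}
So in these regimes no scrambling makes the discrepancy theorems quoted above applicable with correlation number $e^{O(d)}$. This does not say that a typical realization has a large discrepancy. We also do not claim that the first bound is sharp, and it does not cover Sobol' nets.

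In Section~\ref{sec:lower} we prove the lower bounds. As in \cite[Proposition~3.9]{DG21}, we look at the event that a point lies in the upper corner of the unit cube. In Section~\ref{sec:upper} we show that for fixed $m$ this event is, on the exponential scale, the only obstruction. To this end we discard the atypical outcomes of Owen's scrambling and reweight the others. Owen's scrambling itself is in general not optimal, see Remark~\ref{rem:owen}.

\section{Arbitrary Randomizations}\label{sec:lower}

This section contains the bounds that use nothing but the net property and the uniform distribution of the single points. We first fix the terminology.

An \emph{elementary interval} in base $b\ge2$ is a product of $d$ intervals of the form $[ib^{-\ell},(i+1)b^{-\ell})\subseteq[0,1)$ with integers $i,\ell\ge0$. A family of $N=b^m$ points is a \emph{$(t,m,d)$-net in base $b$} if every elementary interval of volume $b^{t-m}$ contains $b^t$ of them. For $m\ge2$, a $(0,m,d)$-net can exist only if $d\le b+1$, and for prime powers $b$ this condition is sufficient \cite[Chapter~4]{Nie92}. Faure's nets \cite{Fau82} have $t=0$ and use the smallest prime $b\ge d$.

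\begin{definition}
A tuple $\Y=(Y_n)_{n=1}^N$ is an \emph{unbiased random $(t,m,d)$-net} if it is almost surely a $(t,m,d)$-net and each $Y_n$ is uniformly distributed. The elementary intervals with all sides equal to $b^{t-m}$ are called \emph{basic cubes}. Following \cite[Definition~3.3]{DG21}, an unbiased random net is an \emph{abstract scrambled net} if
\[
\PP(\forall n\in J:Y_n\in S\mid\forall n\in J:Y_n\in C_n)=\prod_{n\in J}\frac{\lambda(S\cap C_n)}{\lambda(C_n)}
\]
for all measurable $S$, all $J\subseteq[1..N]$, and all basic cubes $C_n$ for which the condition has positive probability.
\end{definition}

Let $Z(S)$ be the number of points of $\Y$ in $S$. The relative entropy
\[
H(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}
\]
is convex on $[0,1]^2$, with $H(0,0)=H(1,1)=0$, and continuous on $[0,1]\times(0,1)$. There it satisfies
\begin{equation}\label{eq:Hquad}
H(p,q)=\int_q^p\frac{p-x}{x(1-x)}\,dx\ge\frac{(p-q)^2}{2\max\{p,q\}}.
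\end{equation}
The next lemma is the well-known Chernoff bound under negative dependence, cf.\ \cite{PS97}.

\begin{lemma}\label{lem:chernoff}
Let $S\in\mathcal S$ have volume $q\in(0,1)$. Then $\gamma_{\mathcal S}(\Y)e^{-NH(p,q)}$ is an upper bound for $\PP(Z(S)\ge pN)$ if $p\in[q,1]$, and for $\PP(Z(S)\le pN)$ if $p\in[0,q]$.
\end{lemma}

\begin{proof}
For $s\ge1$ we have
\[
\E s^{Z(S)}=\sum_J(s-1)^{|J|}\,\PP(\forall n\in J:Y_n\in S)\le\gamma_{\mathcal S}(\Y)(1+(s-1)q)^N.
\]
Apply Markov's inequality and optimize over $s$. For the lower tail do the same with the complement of $S$.
\end{proof}

Put $U=[1-1/b,1)^d$. For $J\subseteq[1..d]$ let $A_J$ be the anchored box with side $1-1/b$ in the coordinates in $J$ and side $1$ in the others. We start with $t=0$, where a point in $U$ determines all the numbers $Z(A_J)$. This count is the one behind the weight distribution of MDS codes; for nets see \cite[Lemma~3.4]{WLD21}.

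\begin{proposition}\label{prop:corner}
Let $\Y$ be an unbiased random $(0,m,d)$-net in base $b$. With probability at least $b^{-d}$ we have, simultaneously for all $J\ne\emptyset$,
\begin{equation}\label{eq:count}
Z(A_J)=\sum_{i=0}^{m-1}(-1)^i\binom{|J|}{i}(b^{m-i}-1).
\end{equation}
If $m=2$ and $d=b+1$, then
\begin{equation}\label{eq:plane}
\gamma_\CC(\Y)\ge b^{1-b}\big(1-(1-1/b)^{b+1}\big)^{-b^2}.
\end{equation}
\end{proposition}

\begin{proof}
The point $Y_1$ lies in $U$ with probability $b^{-d}$. Assume that some point lies in $U$. Then exactly $\max\{b^{m-i},1\}-1$ of the other points are at least $1-1/b$ in $i$ given coordinates. Inclusion-exclusion gives \eqref{eq:count}.

For $m=2$ and $d=b+1$ the cube $U$ contains at most one point, so it is occupied with probability $Nb^{-d}=b^{1-b}$. In that case $Z(A_{[1..d]})=b^2-1-(b+1)(b-1)=0$. Hence all $b^2$ points avoid a box of volume $(1-1/b)^{b+1}$, and \eqref{eq:plane} follows.
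\end{proof}

For $b=9$ and $d=10$, the right hand side of \eqref{eq:plane} exceeds $2\cdot10^5$, and thus already exceeds $e^d$.

For $t>0$ the numbers $Z(A_J)$ are no longer determined, but one of them must still be far from its mean. We prove this with a dual test function, as is common for moment problems with $k$-wise independent bits, cf.\ \cite{PYY11}. Our test function is a divided difference.

\begin{proposition}\label{prop:general}
Let $\Y$ be an unbiased random $(t,m,d)$-net in base $b$. Let $k,r\ge1$ be integers with $k\le m-t$, $k+r\le d$, and $b^t\big(\frac{d}{(k+1)b}\big)^r\le\frac12$. Then
\[
\ln\gamma_\CC(\Y)\ge\frac{\Delta^2}{2b^{k+t}}-(d+1)\ln(2b),
\quad\text{where}\quad
\Delta=\frac12\binom{d-r}{k}\frac{(r-1)!}{(2e(k+r))^{r-1}}.
\]
\end{proposition}

\begin{proof}
The box $E=[0,b^{k+t-m})\times[0,1)^{d-1}$ contains exactly $n=b^{k+t}$ points. We stretch $E$ to the unit cube, and read $U$ and $A_J$ in the stretched coordinates. Note that the $A_J$ are anchored boxes in the original coordinates as well. Put
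\[
\delta_J=Z(A_J)-\E Z(A_J)=Z(A_J)-n(1-1/b)^{|J|}.
\]
Since $\E Z(U)=nb^{-d}$ and $Z(U)\le n$, the cube $U$ is occupied with probability at least $b^{-d}$. We claim that then $\max_J|\delta_J|\ge\Delta$.

For a point $y$ of $\Y$ in $E$ let $w(y)$ be the number of its stretched coordinates that are at least $1-1/b$. Consider the polynomial
\begin{equation}\label{eq:Phi}
\Phi(z)=\sum_{J\subseteq[1..d]}(1-z)^{|J|}z^{d-|J|}\delta_J=\sum_yz^{w(y)}-n\Big(1+\frac{z-1}{b}\Big)^d.
\end{equation}
The first expression shows $|\Phi|\le\max_J|\delta_J|$ on $[0,1]$. The net property gives $\sum_y\binom{w(y)}{i}=n\binom dib^{-i}$ for $i\le k$, so $\Phi$ is divisible by $(z-1)^{k+1}$.

Let $\Theta$ be the divided difference of $\Phi$ of order $k+r$ whose nodes are $1$, taken $k+1$ times, and $z_i=i/(k+r)$ for $i\in[0..r-1]$. Then
\[
\Theta=\sum_{i=0}^{r-1}\frac{\Phi(z_i)}{(z_i-1)^{k+1}\prod_{l\ne i}(z_i-z_l)}.
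\]
We have $(1-z_i)^{-k-1}\le e^{r-1}$ and $\prod_{l\ne i}|z_i-z_l|=i!\,(r-1-i)!\,(k+r)^{1-r}$. Therefore
\begin{equation}\label{eq:Theta}
|\Theta|\le\frac{(2e(k+r))^{r-1}}{(r-1)!}\max_J|\delta_J|.
\end{equation}

On the other hand, the divided difference of $z^w$ is the sum of all monomials of degree $w-k-r$ in the nodes. It is nonnegative for every $w$. For $w=d$ it is at least $\binom{d-r}{k}$, the number of monomials that use only the nodes equal to $1$. By the mean value theorem for divided differences, the last term in \eqref{eq:Phi} contributes in absolute value at most
\[
n\binom{d}{k+r}b^{-k-r}\le b^{t-r}\Big(\frac d{k+1}\Big)^r\binom{d-r}{k}\le\frac12\binom{d-r}{k}.
\]
The point in $U$ has $w=d$, so $\Theta\ge\frac12\binom{d-r}k$. With \eqref{eq:Theta} this proves the claim.

Consequently, there are a set $J\ne\emptyset$ and a sign such that $\PP(\pm\delta_J\ge\Delta)\ge b^{-d}2^{-d-1}$. Both $Z(A_J)$ and its mean lie in $[0,n]$. By Lemma~\ref{lem:chernoff} and \eqref{eq:Hquad}, the same probability is therefore at most $\gamma_\CC(\Y)\exp(-\Delta^2/(2n))$.
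\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Y$ be an unbiased random $(t,m,d)$-net in base $b$.
\begin{itemize}
\item[(i)] If $t=0$ and $2\le k\le\min\{m,d-1\}$, then
\[
\ln\gamma_\CC(\Y)\ge\frac1{8b^k}\binom{d-1}{k}^2-(d+1)\ln(2b).
\]
\item[(ii)] If $b\to\infty$, $(t+1)\ln b=o(d/\sqrt b)$, and $m-t\ge d/\sqrt b$, then
\[
\ln\ln\gamma_\CC(\Y)\ge(2-o(1))\,d/\sqrt b.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i) use Proposition~\ref{prop:general} with $r=1$. Its hypothesis holds since $d\le b+1\le3b/2$.

For (ii) take $k=\lfloor d/\sqrt b\rfloor$ and $r=2t+2$. Then $k\to\infty$, $r=o(k)$, $k=o(d)$, and $b^t(\frac d{(k+1)b})^r\le b^{t-r/2}=1/b$. Stirling's formula gives
\[
\ln\binom{d-r}k\ge\frac k2\ln b+k-o(k)
\quad\text{and}\quad
\ln\frac{(2e(k+r))^{r-1}}{(r-1)!}=o(k).
\]
As $t\ln b=o(k)$, we obtain $\Delta^2/(2b^{k+t})\ge e^{2k-o(k)}$. Finally, $(d+1)\ln(2b)=e^{o(k)}$, because $d\le(k+1)\sqrt b$ and $\ln b=o(k)$.
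\end{proof}

\section{Optimal Randomizations}\label{sec:upper}

We now show that Proposition~\ref{prop:corner} yields the right exponential rate when the dimension is proportional to the base. Throughout this section $m\ge2$ and $\theta\in(0,1]$ are fixed, and $N=b^m$. We let $b\to\infty$ and $d/b\to\theta$ along pairs for which a $(0,m,d)$-net in base $b$ exists. We always assume that $b$ is large; in particular $d\le2(b-1)$. Put
\[
T(y)=\sum_{i=0}^{m-1}\frac{(-y)^i}{i!}.
\]
On $[0,1]$ both $T$ and $-T'$ take values in $[0,1]$. Define
\[
I_\CC=H\big(T(\theta),e^{-\theta}\big),\qquad
I_\DD=\sup_{0\le x<y\le\theta}H\big(T(x)-T(y),\,e^{-x}-e^{-y}\big).
\]
Then $0<I_\CC\le I_\DD\le1$. Indeed, $T(\theta)\ne e^{-\theta}$, the pair $(x,y)=(0,\theta)$ gives $I_\CC$, and the quotients in the definition of $H$ are here at most $e$.

\begin{theorem}\label{thm:exact}
Let $\gamma_\CC^*$ and $\gamma_\DD^*$ be the infima of $\gamma_\CC(\Y)$ and $\gamma_\DD(\Y)$ over all abstract scrambled $(0,m,d)$-nets $\Y$ in base $b$. Under the assumptions above,
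\[
\gamma_\CC^*=e^{(I_\CC+o(1))N}\quad\text{and}\quad\gamma_\DD^*=e^{(I_\DD+o(1))N}.
\]
The same holds for the infima over all unbiased random $(0,m,d)$-nets. In particular, $\gamma^*_\CC=(\frac e{e-1}+o(1))^N$ for $m=2$ and $d=b+1$.
\end{theorem}

The work lies in the upper bounds. Fix a $(0,m,d)$-net $(p_n)_{n=1}^N$ and cut off all coordinates after $m$ digits, so that it lies in the grid $\LL=\{0,1/N,\dots,1-1/N\}^d$. Let $\X=(X_n)_{n=1}^N$ be obtained by Owen's nested uniform scrambling \cite{Owe95} of these $m$ digits. That is, each digit is replaced by its image under a uniform random permutation, and there is one independent permutation for each coordinate and each string of preceding digits. Every realization of $\X$ is a net in $\LL$, and each $X_n$ is uniform on $\LL$. We write $Z_\X(B)$ for the number of its points in $B$.

For $n_0\in[1..N]$ and $c\in\LL$ let $\PP_{n_0,c}=\PP(\,\cdot\mid X_{n_0}=c)$. Under $\PP_{n_0,c}$ the permutations are still independent, and each is uniform subject to at most one prescribed value. All estimates below are uniform in $n_0$ and $c$.

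We call the intervals $[i/b,(i+1)/b)$ \emph{slabs}. The \emph{classes} of coordinate $j$ are the $b$ sets $Q_{j,x}$ of indices $n$ such that $p_{n,j}$ has first digit $x$. The scrambling maps the classes bijectively to the slabs. For $W:[1..N]\to\mathbb R$ let $\av W_F$ be its mean on $F$, and let $\av W$ be its overall mean. Since $m\ge2$, the first digits of two different coordinates are independent for a uniformly chosen index. Hence Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{j=1}^d\frac1b\sum_x\big(\av W_{Q_{j,x}}-\av W\big)^2\le\av{W^2}.
\end{equation}
For a box $B=[0,a)$ we always write $\beta_j=1-a_j$ and $\Lambda=\sum_j\beta_j$.

Our first lemma deals with boxes of small volume.

\begin{lemma}\label{lem:small}
For every $\eps\in(0,1)$ there is a $\lambda_0\in(0,1/e]$, independent of $b$, such that with $\PP_{n_0,c}$-probability at least $1-e^{-b}$,
\begin{equation}\label{eq:G1}
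Z_\X(B)\ln\frac1{\lambda(B)}\le\eps N
\quad\text{for all $B\in\CC_0^d$ with $\lambda(B)\le\lambda_0$ and all sides at least $\tfrac1N$.}
\end{equation}
\end{lemma}

\begin{proof}
Call $B$ \emph{coarse} if all its sides lie in $\{1/b,2/b,\dots,1\}$. Let $B$ be coarse, let $L=\ln(1/\lambda(B))$, and suppose that $F=\{n:X_n\in B\}$ has density $\omega=|F|/N>0$. Let $q_j$ be the probability that two independent uniform elements of $F$ lie in the same class of coordinate $j$. Since $F$ meets at most $a_jb$ classes, $bq_j\ge1/a_j$. Applying \eqref{eq:bessel} to $\one_F$ gives
\begin{equation}\label{eq:coll}
\sum_j(1/a_j-1)\le\sum_j(bq_j-1)\le1/\omega.
\end{equation}
With $\ln(1/a_j)\le(1-a_j)/\sqrt{a_j}$ and the Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:det}
\omega L^2\le\Lambda.
\end{equation}

Put $\kappa=(\eps/(m+1))^2$. We claim that for a large constant $\Lambda_0$, with probability at least $1-e^{-b}$, all coarse boxes with $\Lambda\ge\Lambda_0$ satisfy $\omega\Lambda\le\kappa$.

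Fix such a box and let $k=\lfloor\kappa b/4\rfloor$. For a tuple in $[1..N]^k$ let $\nu_j$ be the number of classes of coordinate $j$ that it meets. Call the tuple \emph{spread} if $\sum_j\beta_j\nu_j\ge k\Lambda/2$. In each coordinate only one class has a prescribed slab. Thus a given spread tuple lies in $F^k$ with probability at most
\[
\prod_j\Big(\frac{a_jb}{b-1}\Big)^{\nu_j-1}\le\exp\big(-(k/2-1)\Lambda+2k\big).
\]
Now suppose $\omega\Lambda>\kappa$. By \eqref{eq:coll}, the average of $\sum_j\beta_j(k-\nu_j)$ over $F^k$ is at most
\[
\frac{k^2}2\sum_j\beta_jq_j\le\frac{k^2}{2b}\Big(\Lambda+\frac1\omega\Big)\le\frac{k^2\Lambda}{\kappa b}\le\frac{k\Lambda}4.
\]
So at least half of the tuples in $F^k$ are spread, which makes at least $\frac12(\kappa N/\Lambda)^k$ tuples. For large $\Lambda_0$, Markov's inequality yields
\[
\PP_{n_0,c}(\omega\Lambda>\kappa)\le2(\Lambda/\kappa)^ke^{-(k/2-1)\Lambda+2k}\le e^{-k\Lambda/4}\le e^{-\kappa b\Lambda/32}.
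\]
The numbers $b\beta_j$ are nonnegative integers. Hence the sum of these bounds over all boxes in question is at most $e^{-\kappa b\Lambda_0/64}(1-e^{-\kappa/64})^{-d}$. This is at most $e^{-b}$ for large $\Lambda_0$, which proves the claim.

Assume the event in the claim, and let $B$ be coarse with $L\ge L_0:=\max\{8,\Lambda_0/\sqrt\kappa\}$. By \eqref{eq:det} we have $(\omega L)^2\le\omega\Lambda\le\kappa$ if $\Lambda\ge\Lambda_0$, and $\omega L\le\Lambda_0/L$ otherwise. In both cases $\omega L\le\sqrt\kappa$.

Finally, let $B$ be any box with sides $a_j\ge1/N$, and round them up to multiples $\bar a_j$ of $1/b$. If $\bar a_j\le1/2$, then $a_j\ge\bar a_j^{\,m}$. Otherwise $\ln(\bar a_j/a_j)\le4/b$. So the value $\bar L$ of the rounded box satisfies $\ln(1/\lambda(B))\le m\bar L+8$. If $\lambda(B)\le\lambda_0:=e^{-mL_0-8}$, then $\bar L\ge L_0$ and $\ln(1/\lambda(B))\le(m+1)\bar L$. This gives \eqref{eq:G1}.
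\end{proof}

Next we describe what one prescribed point does to all the other boxes. Let $I_j$ be the slab containing $c_j$. For $B=[0,a)$ put
\[
u_j=\lambda(I_j\cap[a_j,1)),\qquad u=u_c(a)=\sum_ju_j\in[0,d/b],\qquad\Psi_c(B)=T(u)e^u\lambda(B).
\]

\begin{lemma}\label{lem:typical}
For every fixed $\delta>0$, with $\PP_{n_0,c}$-probability $1-e^{-\Omega(b)}$,
\begin{equation}\label{eq:G2}
|Z_\X(B)/N-\Psi_c(B)|\le\delta\quad\text{for all }B\in\CC_0^d.
\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts. If $\pi$ is a uniform permutation of $[1..n]$ and $w,y\in\mathbb R^n$ have means $\bar w,\bar y$, then
\begin{equation}\label{eq:perm}
\E\Big(\sum_xw_x(y_{\pi(x)}-\bar y)\Big)^2=\frac1{n-1}\sum_x(w_x-\bar w)^2\sum_x(y_x-\bar y)^2.
\end{equation}
If $(\Delta_i)$ is adapted to a filtration $(\mathcal F_i)$, with $|\Delta_i|\le R$ and $\sum_i\E(|\Delta_i|\mid\mathcal F_{i-1})\le\mu<\delta'$, then
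\begin{equation}\label{eq:tail}
\PP\Big(\sum_i|\Delta_i|\ge\delta'\Big)\le(e\mu/\delta')^{\delta'/R}.
\end{equation}
The latter follows from $s^{|\Delta_i|/R}\le1+(s-1)|\Delta_i|/R$ with $s=\delta'/\mu$.

Let $M\ge2$ be an integer. A \emph{grid box} has sides in $\frac1{Mb}\mathbb Z$ and $\Lambda\le M+1$. There are at most $2^{M(M+1)b+d}$ grid boxes. Every box with $\Lambda\le M$ lies between two grid boxes whose corners have $\ell^1$-distance at most $2/M$. Every box with $\Lambda>M$ is contained in a box with $\Lambda=M$. Moreover, $\Psi_c$ is $O(1)$-Lipschitz in $a$ for the $\ell^1$-norm, and $|\Psi_c|=O(e^{-\Lambda})$. So for a large constant $M$ it suffices to bound the error on grid boxes by $10\delta'$, where $\delta'=\delta/20$. From now on, implicit constants may depend on $M$ and $\delta$.

Fix a grid box. Let $f_j(n)$ be the indicator of $X_{n,j}<a_j$, so that $Z_\X(B)/N=\av{\prod_jf_j}$. Let $g_j(n)$ be the proportion of the slab containing $X_{n,j}$ that lies in $[0,a_j)$. Let $Q_j^*$ be the class of coordinate $j$ that contains $n_0$. Put $K=\sqrt{\ln b}$. Call $j$ \emph{light} if $\beta_j\le K/b$, and \emph{heavy} otherwise. There are $O(b/K)=o(b)$ heavy coordinates.

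\emph{Step 1: The digits after the first.} Condition on the permutations of the first digits, and reveal the others coordinate by coordinate. We have $\av{\prod f_j}-\av{\prod g_j}=\sum_j\Delta_j$, where $\Delta_j=\av{W(f_j-g_j)}$ and $W=\prod_{i<j}f_i\prod_{i>j}g_i$. If $a_j=1$, then $\Delta_j=0$. Otherwise $f_j-g_j$ vanishes outside the class whose slab contains $a_j$, so $|\Delta_j|\le1/b$.

The second digit splits this class into $b$ parts of size $N/b^2$, and the slab into $b$ subintervals. Fix the image of one part, namely of the part containing $n_0$ if there is one. The other parts are matched to the other subintervals by a uniform permutation $\pi$. Let $w_x\in[0,1]$ be the mean of $W$ on part $x$, and let $y_i\in\{0,1\}$ indicate whether subinterval $i$ lies in $[0,a_j)$. Then
\[
\Delta_j=b^{-2}\sum_xw_x(y_{\pi(x)}-\bar y)+O(b^{-2}).
\]
By \eqref{eq:perm}, the conditional mean of $|\Delta_j|$ is $O(b^{-3/2})$. By \eqref{eq:tail}, we have $|\av{\prod f_j}-\av{\prod g_j}|\le\delta'$ except with probability $e^{-\Omega(b\ln b)}$.

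\emph{Step 2: Light coordinates.} On $Q_j^*$ we have $g_j=1-bu_j$. On the other classes $g_j$ takes, in uniformly random order, fixed values $y_1,\dots,y_{b-1}\in[0,1]$ with mean
\[
\alpha_j=1-\tfrac b{b-1}(\beta_j-u_j).
\]
Let $\phi_j$ be equal to $1-bu_j$ on $Q_j^*$ and to $\alpha_j$ elsewhere. For light $j$ we have $\alpha_j\ge1/2$ and $\sum_i|y_i-\alpha_j|\le2K$.

Reveal the first digits of the heavy coordinates, and put $G=\prod_{j\text{ heavy}}g_j$. Start with $W_0=G\prod_{j\text{ light}}\phi_j$, and replace the factors $\phi_j$ by $g_j$ one at a time in the following adaptive order. If $W$ is the current product and $r$ light coordinates are left, then by \eqref{eq:bessel} one of them satisfies $\sum_x(\av W_{Q_{j,x}}-\av W)^2\le b/r$. Take the first such $j$ and reveal its first digits. This changes $\av W$ by
\[
\frac1{b\alpha_j}\sum_{x:\,Q_{j,x}\ne Q_j^*}\av W_{Q_{j,x}}(y_{\pi(x)}-\alpha_j),
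\]
where $\pi$ is uniform given the past. The absolute value of this change is at most $4K/b$, and by \eqref{eq:perm} it has conditional mean $O(b^{-1}\sqrt{K/r})$. So \eqref{eq:tail} applies with $\mu=O(\sqrt{K/b})$. It shows that $|\av{\prod g_j}-\av{W_0}|\le\delta'$ except with probability $e^{-\Omega(b\sqrt{\ln b})}$.

The failure probabilities in Steps 1 and 2 allow a union bound over all $e^{O(b)}$ grid boxes.

\emph{Step 3: Heavy coordinates.} For a set $J$ of fewer than $m$ light coordinates let $F_J=\bigcap_{j\in J}Q_j^*$, with $F_\emptyset=[1..N]$. Then $|F_J|=Nb^{-|J|}$, and the classes of a heavy coordinate divide $F_J$ evenly. We show that
\begin{equation}\label{eq:heavy}
\Big|\av G_{F_J}-\prod_{j\text{ heavy}}a_j\Big|\le\delta'.
\end{equation}
Replace the factors $a_j$ by $g_j$ one at a time. The increments are $\Delta_j=\frac1b\sum_xw_x(g_{j,x}-a_j)$. Here $g_{j,x}$ is the value of $g_j$ on $Q_{j,x}$, and the $w_x\in[0,1]$ are determined by the earlier coordinates.

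The function $g_j$ vanishes on a uniformly random set of $r_j$ classes different from $Q_j^*$, for a fixed $r_j\in[b\beta_j-2,b\beta_j]$. It equals $1$ on all but at most two of the remaining classes. Let $\Sigma_j$ be the sum of the $w_x$ over this random set, minus its conditional mean. Then $\Delta_j=-\Sigma_j/b+O(1/b)$, and the error terms add up to $o(1)$. By Hoeffding's bound for sampling without replacement \cite[Section~6]{Hoe63}, the conditional mean of $e^{s\Sigma_j}$ is at most $e^{s^2r_j/8}$ for all real $s$. Since $\sum_jr_j\le(M+1)b$, inequality \eqref{eq:heavy} fails with probability $e^{-\Omega(b)}$.

This event depends only on $J$, on the set of heavy coordinates, and on their sides. These sides are determined by the partial sums of the integers $Mb\beta_j$, which form a subset of $[1..M(M+1)b]$ of size $o(b)$. So there are only $e^{o(b)}$ different events. With probability $1-e^{-\Omega(b)}$, \eqref{eq:heavy} therefore holds for all grid boxes and all $J$.

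\emph{Step 4: Evaluation.} For light $j$ write $\phi_j=\alpha_j(1-s_j\one_{Q_j^*})$, where $|s_j|\le1$ and $s_j=bu_j+O(K/b)$. Since $t=0$, no index other than $n_0$ lies in $m$ of the classes $Q_j^*$. We expand the product and treat $n_0$ separately, using $0\le W_0\le1$ and that only $O(b^{m-1})$ sets $J$ have $|J|<m$. This gives
\[
\av{W_0}=\Big(\prod_{j\text{ light}}\alpha_j\Big)\sum_{|J|<m}\Big(\prod_{j\in J}\frac{-s_j}b\Big)\av G_{F_J}+O(1/b),
\]
where $J$ runs through sets of light coordinates. Inserting \eqref{eq:heavy} costs at most $(1+1/b)^d\delta'\le e^2\delta'$.

We have $\sum_{j\text{ light}}s_j/b=u+o(1)$, and each term is at most $1/b$ in absolute value. Hence $\sum_{|J|<m}\prod_{j\in J}(-s_j/b)=T(u)+o(1)$. Also $\ln(\alpha_j/a_j)=u_j+O(K^2/b^2)$ for light $j$, so
\[
\prod_{j\text{ light}}\alpha_j\prod_{j\text{ heavy}}a_j=(1+o(1))e^u\lambda(B).
\]
Thus $|\av{W_0}-\Psi_c(B)|\le e^2\delta'+o(1)$. Together with Steps 1 and 2, the total error is at most $10\delta'$.
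\end{proof}

Discarding the realizations that violate these two lemmas may destroy the uniform distribution of the points. The next lemma restores it exactly. The numbers $\Gamma_\ell$ in its proof are Owen's gain coefficients \cite{Owe97}.

\begin{lemma}\label{lem:reweight}
Let $\mathcal G$ be a set of realizations of $\X$ with $\PP_{n,c}(\X\notin\mathcal G)\le\tau$ for all $n$ and $c$, where $\tau=o(N^{-2})$. For large $b$ there is a random element $\X'$ of $\mathcal G$ such that a uniformly chosen point of $\X'$ is uniform on $\LL$.
\end{lemma}

\begin{proof}
Otherwise the uniform distribution on $\LL$ is not in the convex hull of the empirical distributions of the members of $\mathcal G$. By separation there is an $f:\LL\to\mathbb R$ of mean zero such that $F=\sum_nf(X_n)$ is positive whenever $\X\in\mathcal G$. Let $\|f\|_1$ be the mean of $|f|$. Since $\E F=0$,
\begin{equation}\label{eq:sep}
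0<\E|F|=2\,\E\max\{-F,0\}\le2\sum_n\E\big(\one_{\X\notin\mathcal G}\,|f(X_n)|\big)\le2N\tau\|f\|_1.
\end{equation}
We show that $f$ can be chosen with $\|f\|_1=O(N)\,\E|F|$, which contradicts \eqref{eq:sep}.

In one dimension let $\mathsf A_l$ average a function over the grid points with the same first $l$ digits. Put $\mathsf A_{-1}=0$ and $\mathsf A_{m+1}=\mathsf A_m=\mathrm{id}$. For $\ell\in[0..m]^d$ let $\Pi_\ell=\bigotimes_j(\mathsf A_{\ell_j}-\mathsf A_{\ell_j-1})$ and $|\ell|=\sum_j\ell_j$. These are mutually orthogonal projections that sum to the identity, and $\Pi_\ell$ has norm at most $2^{|\ell|}$ with respect to $\|\cdot\|_1$. For $|\ell|\le m$ the function $\Pi_\ell f$ sums to zero over every $(0,m,d)$-net. We may therefore remove these components from $f$ without changing $F$.

Let $h(c)=\E(F\mid X_1=c)$, so that $\|h\|_1\le\E|F|$. Suppose that $p_{n,j}$ and $p_{1,j}$ share exactly $i\le m$ leading digits. Given $X_1=c$, the coordinate $X_{n,j}$ is then uniform on the grid points sharing exactly $i$ leading digits with $c_j$, independently for different $j$. The corresponding averaging operator is $(b\mathsf A_i-\mathsf A_{i+1})/(b-1)$. On the range of $\mathsf A_l-\mathsf A_{l-1}$ it is multiplication by $(b\one_{i\ge l}-\one_{i\ge l-1})/(b-1)$, which is $1$ for $l=0$.

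We multiply over $j$, expand, and sum over $n$. An elementary interval of volume $b^{-v}$ around $p_1$ contains $\max\{b^{m-v},1\}$ points. So $\Pi_\ell h=\Gamma_\ell\Pi_\ell f$ with
\[
\Gamma_\ell=(b-1)^{-s}\sum_{i=0}^s\binom si(-1)^ib^{s-i}\max\{b^{m-|\ell|+i},1\},
\]
where $s$ is the number of nonzero entries of $\ell$. Replacing each maximum by $1$ gives the value $1$. Hence
\[
|\Gamma_\ell-1|\le\Big(\frac{2b}{b-1}\Big)^sb^{m-|\ell|}\le N(4/b)^{|\ell|},
\]
which is at most $1/2$ for $|\ell|>m$. Now $f=h+\sum_{|\ell|>m}(\Gamma_\ell^{-1}-1)\Pi_\ell h$, and therefore
\[
\|f\|_1\le\big(1+2N(1-8/b)^{-d}\big)\|h\|_1=O(N)\,\E|F|.\qedhere
\]
\end{proof}

We need one more elementary fact.

\begin{lemma}\label{lem:mono}
The function $y\mapsto H(T(y),e^{-y})$ is nondecreasing on $[0,1]$.
\end{lemma}

\begin{proof}
For $y\in(0,1)$ put $\varphi=T(y)e^y$, $\psi=(1-T(y))/(1-e^{-y})$, and $\chi=-T'(y)e^y$. Both $\varphi$ and $\chi$ tend to $1$ as $y\to0$. Their derivatives are $e^y(-y)^{m-1}/(m-1)!$ and $e^y(-y)^{m-2}/(m-2)!$, respectively. Moreover, $\psi$ is a weighted mean of $\chi$ over $(0,y)$. So $\varphi\le\psi\le\chi$ for even $m$, and the reverse inequalities hold for odd $m$. In both cases the derivative of our function, which equals $e^{-y}\int_\varphi^\psi(\chi/s-1)\,ds$, is nonnegative.
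\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the lower bounds let $\Y$ be any unbiased random net. Given $0\le x<y\le\theta$, choose nonempty $J\subset J'$ with $|J|/b\to x$ and $|J'|/b\to y$. On the event in Proposition~\ref{prop:corner} we have $Z(A_J)/N\to T(x)$ and $Z(A_{J'})/N\to T(y)$. The two volumes tend to $e^{-x}$ and $e^{-y}$. The event has probability at least $b^{-d}=e^{-o(N)}$. Both lower bounds follow from Lemma~\ref{lem:chernoff}, applied to $A_{J'}$ with $y=\theta$ and to $A_J\setminus A_{J'}$.

For the upper bounds fix $\eps\in(0,1/2)$ and take $\lambda_0$ from Lemma~\ref{lem:small}. Choose $\eta\in(0,\lambda_0/2]$ with $(2/\lambda_0)^{3\eta/\lambda_0}\le e^\eps$. Then also $4^{3\eta}\le e^\eps$. Let $\delta>0$ be small in terms of $\eps$ and $\eta$. Let $\mathcal G$ consist of the realizations that satisfy \eqref{eq:G1} and, for at least one $c\in\LL$, also \eqref{eq:G2}. By Lemmas~\ref{lem:small} and~\ref{lem:typical}, we can apply Lemma~\ref{lem:reweight} with $\tau=e^{-\Omega(b)}$. With the resulting $\X'$ put
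\[
Y_n=X'_{\pi(n)}+V_n/N.
\]
Here $\pi$ is a uniform permutation, the $V_n$ are uniform in $[0,1)^d$, and $\X',\pi,V_1,\dots,V_N$ are independent. Then $\Y$ is an exchangeable abstract scrambled $(0,m,d)$-net.

In each coordinate, every interval $[i/N,(i+1)/N)$ contains exactly one point; we call this the \emph{Latin property}. It implies $Z_{\X'}(B)-d\le Z(B)\le Z_{\X'}(B)$ for all anchored boxes $B$.

Put $R(\emptyset)=1$ and, if $\lambda(S)>0$,
\[
R(S)=\max_k\frac{\PP(Y_1,\dots,Y_k\in S)}{\lambda(S)^k}.
\]
We have to bound $R(S)$ for $S\in\{D,D^c\}$, where $D=B\setminus A$ with $A=[0,a)$ and $B=[0,a')$. We may assume $a\le a'$. If $D$ is an anchored box, we take $a=0$.

\emph{Case 1: $\eta\le\lambda(S)\le1-\eta$.} By exchangeability, $\PP(Y_1,\dots,Y_k\in S)=\E\binom{Z(S)}k/\binom Nk$. This expression would equal $\lambda(S)^k$ if $Z(D)$ were binomially distributed. The binomial probability of a value $z$ is at least $e^{-NH(z/N,\lambda(D))}/(N+1)$. Hence
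\[
R(S)\le(N+1)\max_ze^{NH(z/N,\lambda(D))},
\]
where $z$ runs through the possible values of $Z(D)$. For each such $z$ there is a $c$ such that $z/N$ is within $2\delta+o(1)$ of $\Psi_c(B)-\Psi_c(A)$.

Let $x=u_c(a')$ and $y=u_c(a)$, so that $x\le y\le d/b$. Let $\xi=e^x\lambda(B)$ and $\zeta=e^y\lambda(A)$. The map $s\mapsto s\exp(\lambda(I_j\cap[s,1)))$ is nondecreasing on $[0,1]$ and equals $1$ at $s=1$. Thus $0\le\zeta\le\xi\le1$, and the pair $(\Psi_c(B)-\Psi_c(A),\lambda(D))$ is the convex combination
\[
\zeta\,\big(T(x)-T(y),\,e^{-x}-e^{-y}\big)+(\xi-\zeta)\,\big(T(x),e^{-x}\big)+(1-\xi)\,(0,0).
\]
Replacing $x$ and $y$ by their minima with $\theta$ moves this pair by $o(1)$. By convexity and Lemma~\ref{lem:mono}, the value of $H$ at the new pair is at most $I_\DD$. It is at most $I_\CC$ if $a=0$, since then $\zeta=0$. As $H$ is uniformly continuous on $[0,1]\times[\eta/2,1-\eta/2]$, a small enough $\delta$ gives $R(S)\le e^{(I_\DD+\eps)N}$ and $R(S)\le e^{(I_\CC+\eps)N}$, respectively.

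\emph{Case 2: $\lambda(S)>1-\eta$.} Here $R(S)\le(1-\eta)^{-N}\le4^{\eta N}\le e^{\eps N}$.

\emph{Case 3: $S=D$ and $0<\lambda(D)<\eta$.} If $B$ has a side shorter than $1/N$, then $Z(B)\le1$ and $R(D)=1$. Assume that it does not, and put $\rho=\lambda(D)/\lambda(B)$. If $\rho\le1/2$, then $\sum_j(a'_j-a_j)\le\sum_j\ln(a_j'/a_j)\le2\rho$. Since $D$ is covered by the $d$ strips $\{v:a_j\le v_j<a_j'\}$, the Latin property then gives
\begin{equation}\label{eq:strips}
Z(D)\le2\rho N+2d\quad\text{and}\quad\E(Z(D)\mid\X')\le2\rho N.
\end{equation}
Given $\X'$, consider the proportions of the $N$ occupied basic cubes that lie in $D$. The conditional probability of $Y_1,\dots,Y_k\in D$ is their $k$th elementary symmetric mean. By Maclaurin's inequality, this is at most the $k$th power of their arithmetic mean. So $\PP(Y_1,\dots,Y_k\in D)\le(2\rho)^k$, which trivially also holds for $\rho>1/2$.

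It follows that $R(D)\le(2/\lambda(B))^z$, where $z$ is the largest possible value of $Z(D)$. If $\lambda(B)\le\lambda_0$, then \eqref{eq:G1} gives $R(D)\le\lambda(B)^{-2z}\le e^{2\eps N}$. Otherwise $\rho\le\eta/\lambda_0\le1/2$. Then $z\le3\eta N/\lambda_0$ by \eqref{eq:strips}, and $R(D)\le e^{\eps N}$.

\emph{Case 4: $S=D^c=A\cup B^c$ and $0<\lambda(S)<\eta$.} Case 3 shows $R(A)\le e^{2\eps N}$. We have $Z(A)\le N/2$, by \eqref{eq:G1} or because $A$ has a side shorter than $1/N$. The estimates \eqref{eq:strips} apply to $B^c=[0,1)^d\setminus B$ with $\rho=\lambda(B^c)$. In particular, $Z(B^c)\le3\eta N$.

Let $i\le N/2$, and condition on $\X'$ and $Y_1,\dots,Y_i$. The mean proportion of the remaining $N-i$ occupied cubes that lies in $B^c$ is at most $4\lambda(B^c)$. Maclaurin's inequality gives
\[
\PP(Y_1,\dots,Y_i\in A,\ Y_{i+1},\dots,Y_k\in B^c)\le R(A)\,\lambda(A)^i\,(4\lambda(B^c))^{k-i}.
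\]
The left hand side vanishes unless $i\le N/2$ and $k-i\le3\eta N$. Multiplying by $\binom ki$ and summing over $i$, we get $R(S)\le4^{3\eta N}R(A)\le e^{3\eps N}$.

Altogether, $\gamma_\CC(\Y)\le e^{(I_\CC+3\eps)N}$ and $\gamma_\DD(\Y)\le e^{(I_\DD+3\eps)N}$ for large $b$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}\label{rem:owen}
Our randomization is not explicit, so it is natural to compare it with plain nested uniform scrambling, with or without random labels. Let $b$ be a power of $2$ and take a digital $(0,2,b+1)$-net over $\mathbb F_b$. Its classes are the lines of the affine plane $\mathbb F_b^2$, with one parallel class for each coordinate.

Fix a power of two $r\ge2$ and let $n=b/r\ge2$. Denniston \cite{Den69} constructed a set of $(n-1)b+n$ points in the projective plane over $\mathbb F_b$ that meets each line in $0$ or $n$ points. Every point outside this set lies on exactly $r$ lines that miss it. We choose one such line as the line at infinity. Then $r-1$ lines of each parallel class miss the set.

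With probability at least $b^{-rd}=e^{-o(N)}$, the scrambling sends all these lines to the top $r-1$ slabs. In that case the box $[0,1-(r-1)/b)^d$, whose volume tends to $e^{1-r}$, contains at least $(1/r-o(1))N$ points. Since $H(1/r,e^{1-r})\to1$ as $r\to\infty$, Lemma~\ref{lem:chernoff} gives $\gamma_\CC\ge e^{(1-o(1))N}$. By Theorem~\ref{thm:exact}, the optimal rate for these parameters is $\ln\frac e{e-1}=0.4586\ldots$, which is less than half as large.
\end{remark}

\end{document}
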